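# THE EFFICIENT INFORMATION FOR A CHANGE POINT WITH UNKNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Independent observations switch from a distribution $F$ to a distribution $G$, and the pair $(F,G)$ is known only to belong to a given model. We find the asymptotic minimax risk, with its constant, for estimating the time of the switch. The model is arbitrary, except that $dG/dF$ tends uniformly to one and the densities are bounded away from zero and infinity. The risk is the same as with known distributions, but with the Fisher information replaced by a number $J_n$. If all pairs have the same information $I_n$, then $J_n=I_n-R_n$, where $R_n$ is the minimax integrated squared error for estimating the score. We assume that $nJ_n\to\infty$ and that $J_n$ is stable under small relative changes of the sample sizes. The ratio $J_n/I_n$ may tend to zero. We compute $J_n$ for Sobolev and sparse models.

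*AMS subject classifications.* 62G05, 62G20, 62C20.

*Key words and phrases.* Change point, efficient information, exact minimax risk, adaptation.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent, the first $k$ with distribution $F$ and the others with distribution $G$. The pair $P=(F,G)$ is an unknown member of a model $\mathcal P_n$, and $k/n$ lies in a fixed interval $\Theta=[\theta_1,\theta_2]$, $0<\theta_1<\theta_2<1$. The sample space is arbitrary and may depend on $n$. We study
$$M_n(p)=\inf_{\hat k}\ \sup_{P\in\mathcal P_n,\ k\in n\Theta}E|\hat k-k|^p,\qquad p\ge1 .$$
Write $F\psi=\int\psi\,dF$ and put
$$H=\tfrac12(F+G),\qquad \psi_P=\frac{d(G-F)}{dH},\qquad I(P)=H\psi_P^2 .$$
For a small change the *score* $\psi_P$ is, to first order, $\log dG/dF$, and $I(P)$ is the Fisher information of the change.

Ritov (1990) showed that if $G$ approaches $F$ along a fixed regular path, then $k$ can be estimated asymptotically as well as if $P$ were known. He gave sufficient conditions for this to hold uniformly, and observed that it cannot do so without restrictions. This leaves open what the efficiency bound is when the model is too large for adaptation.

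We answer this question for uniformly small changes between densities bounded above and below. Suppose for the moment that $I(P)=I_n$ throughout the model. Let $R_n$ be the minimax value of $E\,H(\hat\psi-\psi_P)^2$ when $k$ is known, at the least favorable location in $\Theta$. If $n(I_n-R_n)\to\infty$ and $I_n-R_n$ is stable in the sample sizes (Assumption 3 below), then
$$M_n(2)\sim\frac{16\,\zeta(3)}{(I_n-R_n)^2}. \tag{1}$$
Thus the information lost by not knowing the distributions is exactly the minimax risk of estimating the score. No convexity, smoothness or entropy condition is imposed. The formula holds even when $R_n/I_n\to1$, in which case the rate of convergence is slower than with known distributions.

Rates and limit laws of particular nonparametric estimators go back to Carlstein (1988) and Dümbgen (1991). Madrid Padilla, Yu, Wang and Rinaldo (2019) obtained minimax rates up to logarithmic factors. Mean changes of growing dimension were treated by Korostelev and Lepski (2008) and by Kaul, Jandhyala and Fotopoulos (2019), among others. Learned scores are used for localization by Londschien, Bühlmann and Kovács (2023) and Hore and Ramdas (2026). For the related problem of classifying a batch of observations, Gerber and Polyanskiy (2022) and Gerber, Han and Polyanskiy (2023) found the order of the sample complexity in several specific classes. For regular parameters, Klaassen (1987) showed that efficient estimation requires a consistent estimator of the influence function. Formula (1) gives, for a change point, the exact cost when the score cannot be estimated consistently. We know of no earlier exact bound for general models in that situation.

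Section 2 defines the efficient information and states the main theorem. The lower bound is proved in Section 3. Section 4 constructs an estimator that attains it without a preliminary value of $k$. This estimator depends on the model, and we make no claim about its computational cost. In Section 5 the information is computed in examples.

**2. The efficient information.** For a bounded function $\psi$ define its *gain* by
$$\Gamma(\psi,P)=2(G\psi-F\psi)-H\psi^2=I(P)-H(\psi-\psi_P)^2 .$$
Let
$$J_n(n_0,n_1)=\sup_{\hat\psi}\inf_{P\in\mathcal P_n}E_P\Gamma(\hat\psi,P),$$
where $\hat\psi$ ranges over jointly measurable estimators based on $[n_0]$ observations from $F$ and $[n_1]$ from $G$. For $\varepsilon$ near zero, of either sign, put
$$J_n^{\varepsilon}=\inf_{\theta\in\Theta}J_n\big((\theta+\varepsilon)n,(1-\theta+\varepsilon)n\big),\qquad J_n=J_n^0 . \tag{2}$$
Then $J_n^\varepsilon$ is nondecreasing in $\varepsilon$. We call $J_n$ the *efficient information*. It equals $I_n-R_n$ when $I(P)\equiv I_n$.

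ASSUMPTION 1. All $F$ and $G$ in the model have densities $f$ and $g$ with respect to a probability measure $\mu=\mu_n$, and $\delta_n=\sup_P\|\psi_P\|_\infty\to0$.

ASSUMPTION 2. For some constant $C$ and all large $n$, $C^{-1}\le f,g\le C$ throughout the model.

ASSUMPTION 3. $nJ_n\to\infty$ and $\lim_{\varepsilon\downarrow0}\limsup_n J_n^{\varepsilon}/J_n^{-\varepsilon}=1$.

Let $W$ be a two-sided Brownian motion, and let $\Pi$ be the random probability measure with density proportional to $\exp\{W(u)-|u|/2\}$. This is the posterior in Ritov's limit experiment with unit information. Let $\tau_p$ minimize $\int|t-u|^p\,d\Pi(u)$ over $t$, and put
$$r_p=E|\tau_p|^p,\qquad r(\rho)=E\inf_t\int\rho(t-u)\,d\Pi(u).$$
These are the best invariant risks in that experiment. Rubin and Song (1995) proved that $r_2=16\zeta(3)$.

THEOREM 1. *Under Assumptions 1–3,*
$$M_n(p)\sim r_pJ_n^{-p}\qquad\text{for every }p\ge1 .$$
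*Moreover, for every bounded, uniformly continuous $\rho\ge0$,*
$$\inf_{\hat k}\sup_{P,k}E\rho\big(J_n(\hat k-k)\big)\to r(\rho).$$

For a model consisting of one pair, $J_n=I(P)$. Hence, under these assumptions, a model with constant information admits uniform adaptation if and only if $R_n/I_n\to0$. Without the stability part of Assumption 3, Propositions 1 and 2 still bound $M_n(p)$ in terms of $J_n^{\varepsilon}$ and $J_n^{-\varepsilon}$. Assumption 2 cannot be omitted, as we show at the end of Section 5.

Moving every $F$ and $G$ by at most $\Delta$ in total variation changes $M_n(p)$ by $O(n^{p+1}\Delta)$ and $J_n^\varepsilon$ by $O(n\Delta)$. It therefore suffices that Assumptions 1 and 2 hold after a perturbation with $\Delta=o(n^{-p-1})$. By truncation, this covers normal distributions in any dimension with identity covariance and means of norm $o((\log n)^{-1/2})$.

Below, $K$ and $c$ denote positive constants that do not depend on $n$, $P$ or $k$. We need two standard lemmas. The first is of the type developed by Ibragimov and Has'minskii (1981).

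Let $j=j_n\to0$. For each $n$ let $\xi_i$, $a<i\le b$, be independent and identically distributed on each side of $k$. Assume that they are bounded by a constant tending to zero, and that
$$j\min(k-a,b-k)\to\infty,\qquad E\xi_i^2\sim j,\qquad E\xi_i\sim\begin{cases}-j/2,&i\le k,\\ \ \ j/2,&i>k.\end{cases} \tag{3}$$
Define probabilities $\pi_l$, $a\le l\le b$, and an estimator by
$$\pi_l\propto\exp\Big(-\sum_{a<i\le l}\xi_i\Big),\qquad \hat k\in\arg\min_t\sum_l|t-l|^p\pi_l . \tag{4}$$

LEMMA 1. *The measure with masses $\pi_l$ at the points $j(l-k)$ converges in law to $\Pi$, in the Wasserstein metric of every finite order. Also, $j(\hat k-k)\to\tau_p$ in law, with all moments.*

PROOF. Put $Z_l=\pi_l/\pi_k$. By Donsker's theorem, $\log Z_{k+[u/j]}$ converges to $W(u)-|u|/2$ on compact sets. A Taylor expansion gives $EZ_l^{1/2}\le e^{-j|l-k|/10}$ for large $n$.

Let $Q_i=\{l:i\le j|l-k|<i+1\}$. Independence of the increments and Doob's inequality give
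$$E\max_{Q_i}Z^{1/2}\le Ke^{-i/10},\qquad E\max_{Q_0}Z^{-1/2}\le K .$$
Since $\pi(Q_i)\le1$ and $|Q_i|\le4|Q_0|$, we have $\pi(Q_i)\le(4\max_{Q_i}Z/\min_{Q_0}Z)^{1/4}$. By Cauchy–Schwarz, $E\pi(Q_i)\le Ke^{-i/20}$. This proves the first assertion.

The minimizer for $\Pi$ is unique, so $j(\hat k-k)\to\tau_p$ in law. For $q\ge p$, Minkowski's and Jensen's inequalities give $|\hat k-k|^q\le2^q\sum_l|l-k|^q\pi_l$. Hence all moments of $j(\hat k-k)$ are bounded. □

Since the lemma applies to every sequence of arrays, it holds uniformly over families that satisfy its hypotheses uniformly.

Next give $P$ a finitely supported prior $\Lambda$. Given $P$, let $X_0\sim H$ be independent of the data $D$, and put $U=\psi_P(X_0)$. Then $E\Gamma(\hat\psi,P)=E\{2\hat\psi(X_0)U-\hat\psi(X_0)^2\}$. The largest average gain is therefore
$$B_\Lambda(D)=E\{E(U\mid X_0,D)^2\}.$$
It is nonnegative and does not decrease when data are added.

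LEMMA 2. *Suppose Assumption 1 holds and the laws of $D$ are dominated by a probability measure $\nu$. Then*
$$\sup_{\hat\psi}\inf_PE_P\Gamma(\hat\psi,P)=\inf_\Lambda B_\Lambda(D),$$
*and the supremum is attained by an estimator with $|\hat\psi|\le\delta_n$.*

PROOF. Truncation at $\pm\delta_n$ does not decrease the gain. The truncated estimators form a convex, weakly compact subset of $L_2(\nu\times\mu)$. On this set the average gain is concave and norm continuous, hence weakly upper semicontinuous. It is affine in $\Lambda$. Under these conditions the minimax theorem of Fan (1953) allows the maximum and the infimum to be interchanged. □

**3. The lower bound.** The difficulty is that an estimator may use the observations near the change jointly, and not only through a sum of scores. We show that these observations can be replaced by artificial ones, drawn from two distributions whose log-likelihood ratio is essentially the Bayes estimator of the score.

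The choice of the auxiliary sample size below is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Artificial distributions defined by a predictor are used in complexity theory by Marcussen, Putterman and Vadhan (2025).

PROPOSITION 1. *Suppose Assumption 1 holds. Let $j=j_n\to0$, $\kappa=nj\to\infty$ and $j\ge J_n^\varepsilon$. Here $\varepsilon>0$ may depend on $n$, provided that $\varepsilon\ge\kappa^{-1/4}$ eventually. Then*
$$\liminf j^pM_n(p)\ge r_p .$$

PROOF. By Lemma 2 there are $\theta\in\Theta$ and a finite prior $\Lambda$ for which samples of sizes $(\theta+\varepsilon)n$ and $(1-\theta+\varepsilon)n$ have $B_\Lambda\le(1+o(1))j$. Put
$$\alpha=\frac1{4p+4},\qquad N=\lceil\kappa^\alpha/j\rceil=o(\varepsilon n).$$
Choose $\{k_0,\dots,k_0+N\}\subset n\Theta$ with $|k_0-n\theta|\le N+1$. Let $k$ be uniform on this set and independent of $P\sim\Lambda$. Call $X_{k_0+1},\dots,X_{k_0+N}$ the window, and let $D_0$ be the other observations. We may assume that $\hat k\in[k_0,k_0+N]$.

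*Step 1: auxiliary data.* A *labeled pair* $(V,Y)$ consists of a fair sign $Y$ and an observation $V$, drawn from $F$ if $Y=-1$ and from $G$ if $Y=1$. Given $P$, we have $V\sim H$ and $E(Y\mid V)=\psi_P(V)/2$.

Let $D_t$ consist of $D_0$ and $t$ new labeled pairs. For one further pair $(V_0,Y_0)$ put
$$b_t=E\{E(Y_0\mid V_0,D_t)^2\}=B_\Lambda(D_t)/4 .$$
This sequence is nondecreasing. For $t\le\varepsilon n/2$, $D_t$ can be simulated from the two samples above, so $4b_t\le(1+o(1))j$. Divide this range of $t$ into intervals of length $3N$. For the left endpoint $t$ of one of them,
$$b_{t+3N}-b_t\le\frac{KjN}{\varepsilon n}. \tag{5}$$
Fix this $t$, and write $D=D_t$ and $u(x)=E(Y_0\mid V_0=x,D)$. Then
$$|u|\le\delta_n/2,\qquad 4E\,Hu^2=4b_t\le(1+o(1))j . \tag{6}$$

*Step 2: artificial labels.* Take new labeled pairs $(V_i,Y_i)$, $i\le3N$. Given everything so far, let $Y_i'$ be independent signs with means $u(V_i)$. Put $q_i=E(Y_i\mid D,\mathbf V,Y_1,\dots,Y_{i-1})$.

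The conditioning in $q_i$ contains $(D,V_i)$. It is contained in $(D,V_i)$ together with the other $3N-1$ pairs. Therefore
$$E(q_i-u(V_i))^2=Eq_i^2-b_t\le b_{t+3N}-b_t .$$
The Kullback–Leibler divergence between signs with means $q$ and $u$ is at most $(q-u)^2/(1-u^2)$. The chain rule, (5) and Pinsker's inequality now give
$$\big\|\mathcal L(D,\mathbf V,\mathbf Y)-\mathcal L(D,\mathbf V,\mathbf Y')\big\|_{TV}\le K\Big(\frac{jN^2}{\varepsilon n}\Big)^{1/2}\le K\kappa^{\alpha-3/8}. \tag{7}$$

Fill the window with the first $k-k_0$ of the $V_i$ labeled $-1$, followed by the first $k_0+N-k$ labeled $+1$. If either label occurs fewer than $N$ times, count the loss as zero. For both kinds of labels, the conditional probability of this exception given $(P,D)$ tends to zero uniformly.

With the true labels, outside the exception, the window has its original law. With the artificial labels, conditionally on $(P,D,\mathbf Y',k)$, it consists of independent observations that change at $k$ from $F'$ to $G'$, where
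$$dF'=\frac{1-u}{1-Hu}\,dH,\qquad dG'=\frac{1+u}{1+Hu}\,dH .$$
The loss $|j(\hat k-k)|^p$ is at most $K\kappa^{p\alpha}$. By (7), changing the labels changes its expectation by $O(\kappa^{-1/8})$.

*Step 3: known distributions.* In the artificial problem reveal $P$ and $D$, so that $F'$ and $G'$ are known. To keep the information from being too small, also attach to each observation an independent sign. Its mean is $-h$ before the change and $h$ after it, where $4h^2=j\kappa^{-\alpha/2}$. Neither addition can increase the Bayes risk.

Let $\xi_i$ be the log-likelihood ratio of an augmented observation, and $j'$ its second moment before the change. The $\xi_i$ are uniformly small. Since
$$\log\frac{dG'}{dF'}=2\{\operatorname{artanh}u-\operatorname{artanh}Hu\},$$
we have, uniformly in $(P,D)$,
$$(1-o(1))\,4h^2\le j'\le(1+o(1))(4Hu^2+4h^2).$$
Thus $Nj'\to\infty$ uniformly.

The variable $e^{\xi_i}$ has mean one before the change, and $e^{-\xi_i}$ has mean one after it. Expanding these identities gives the moment conditions in (3), with $j'$ in place of $j$. The Bayes estimator is (4), and Lemma 1 applies to all but a vanishing fraction of the values of $k$. Together with (6), this yields
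$$j^pM_n(p)\ge(r_p-o(1))\,E(j/j')^p-o(1),\qquad E(j'/j)\le1+o(1). \tag{8}$$
Jensen's inequality completes the proof. □

**4. An efficient estimator.** The definition of $J_n$ supplies a score whose gain is large on average. We need one whose gain is equally large with probability near one. Splitting the sample and keeping the best of several scores would lose a constant factor. Instead, we reuse one sample many times with independent noise added, and select among the resulting scores.

In this section Assumptions 1 and 2 hold, $0<\varepsilon<\min(\theta_1,1-\theta_2)$ is fixed, and
$$j\le J_n^{-\varepsilon},\qquad\kappa=nj\to\infty,\qquad m=[\varepsilon n/10],\qquad\lambda=\frac{\varepsilon}{100C}. \tag{9}$$
Note that $j\le\delta_n^2\to0$. "With high probability" means outside an event of probability at most $K\exp(-c\sqrt\kappa)$. All $o(1)$ terms are nonrandom and uniform.

Suppose first that we have $n_0+4m$ observations from $F$ and $n_1+4m$ from $G$. Assume that both sizes are at most $n$ and that $J_n(n_0,n_1)\ge j$. Set aside three batches, each containing $m$ observations from each distribution, and call the rest $D$. A *noisy copy* $D'$ is obtained by replacing each observation of $D$, independently with probability $\lambda$, by a draw from $\mu$.

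The next lemma shows that the $m$ extra observations compensate for the noise. Its proof is a "less noisy" comparison of channels [cf. Makur and Polyanskiy (2018)].

LEMMA 3. *There is a score estimator $A$, bounded by $\delta_n$, such that $E_P\Gamma(A(D'),P)\ge j_1$ for all $P$, where $j_1=(1-o(1))j$.*

PROOF. Fix a finite prior. Let $\mathcal F$ be generated by $X_0$ and any data already available. Add one observation which, given $P$, is independent of these and has density $q_P$. By Bayes' formula, $E\{E(U\mid\mathcal F)^2\}$ increases by
$$E\int\frac{\operatorname{Cov}(U,q_P(x)\mid\mathcal F)^2}{E(q_P(x)\mid\mathcal F)}\,d\mu(x). \tag{10}$$
Take $q_P=f$ or $g$, and replace it by $(1-\lambda)q_P+\lambda$. Since $q_P\ge1/C$, the increase is multiplied by at least
$$(1-\lambda)^2/(1+\lambda C)\ge1-3\lambda C .$$
A noisy observation is therefore worth at least as much as a clean one that is missing with probability $3\lambda C$.

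Make this substitution for one observation at a time. With probability $1-o(1)$, at most $m$ observations are missing from either sample. Hence $B_\Lambda(D')\ge(1-o(1))J_n(n_0,n_1)$ for every $\Lambda$, and Lemma 2 applies. □

We also need a form of reverse hypercontractivity, due to Mossel, Oleszkiewicz and Sen (2013). Liu, van Handel and Verdú (2020) used such inequalities to prove strong converses. We include a short proof with a crude exponent.

LEMMA 4. *With $\omega=\lambda/C$ and $s=2/\omega^2$, all measurable sets $S,S'$ satisfy*
$$\Pr(D\in S,\ D'\in S')\ge\{\Pr(D\in S)\Pr(D'\in S')\}^s .$$

PROOF. We prove that $E\,a(D)^sb(D')^s\ge(Ea\,Eb)^s$ for bounded $a,b\ge0$. Integrating one coordinate at a time reduces this to a single observation. We may assume that $Ea=Eb=1$.

Let $\Phi(x)=x^s-1-s(x-1)$. Then $\Phi(x)\ge(s-1)(x-1)^2$ for $x\ge0$, and $\Phi(x)\ge\frac12s(s-1)(x-1)^2$ for $x\ge1$. If $x<1<y$, the arithmetic–geometric mean inequality gives
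$$\omega\{\Phi(x)+\Phi(y)\}\ge2(s-1)(1-x)(y-1)\ge s(1-x)(y-1).$$
Consequently, for all $x,y\ge0$,
$$(xy)^s\ge1+s(xy-1)\ge1+s(x-1)+s(y-1)-\omega\{\Phi(x)+\Phi(y)\}.$$

Put $\Delta=E\Phi(a)+E\Phi(b)$. The mean of $(ab)^s$ is at least $1-\omega\Delta$ under any coupling of the two marginals, and at least $1+\Delta$ under the independent coupling. The noisy observation has density at most $C$. Hence the actual joint law is a mixture of the independent coupling, with weight $\omega$, and another coupling. Finally, $\omega(1+\Delta)+(1-\omega)(1-\omega\Delta)\ge1$. □

We now select a score. Put $\gamma=\kappa^{-1/4}$. Let $D'_1,D'_2,\dots$ be noisy copies, independent given $D$, and let $\psi_l=A(D_l')/(1+2\gamma)$. Let $T_l$ be the empirical version of $2(G\psi_l-F\psi_l)-(1+\gamma)H\psi_l^2$, computed from the first batch.

The statistic $T_l$ is an average of $m$ bounded terms, each with conditional variance at most $KH\psi_l^2$. By Bernstein's inequality and a union bound, there is an absolute constant $K_0$ such that with high probability, for all $l$,
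$$\big|T_l-\Gamma(\psi_l,P)+\gamma H\psi_l^2\big|\le\gamma H\psi_l^2+e_l,\qquad e_l=\frac{K_0(\sqrt\kappa+2\log l)}{\gamma m}. \tag{11}$$
Let $\hat\psi$ be the candidate that maximizes $T_l-e_l$. Only finitely many need be examined, because $T_l$ is bounded and $e_l\to\infty$.

LEMMA 5. *With high probability, $\Gamma(\hat\psi,P)\ge(1-o(1))j$.*

PROOF. On the event (11), for every $l$,
$$\Gamma(\hat\psi,P)\ge T_l-e_l\ge\Gamma(\psi_l,P)-2\gamma H\psi_l^2-2e_l=\frac{\Gamma(A(D_l'),P)}{1+2\gamma}-2e_l. \tag{12}$$
The variable $Y=\Gamma(A(D'),P)/j_1$ has mean at least one. For large $n$ there is therefore a number $y\ge1-\gamma$, depending on $P$, such that
$$\Pr(Y\ge y)\ge\alpha:=\gamma/(4y^2).$$
Otherwise, integrating the tail would give $EY\le1-\gamma+\gamma/\{4(1-\gamma)\}<1$.

Put $x=(\alpha e^{-\sqrt\kappa})^s$ and $S=\{D:\Pr(Y\ge y\mid D)\le x\}$. Lemma 4 gives $x\ge(\alpha\Pr(S))^s$, so that $\Pr(S)\le e^{-\sqrt\kappa}$. Outside $S$, one of the first $L=\lceil\sqrt\kappa/x\rceil$ copies has gain at least $yj_1$, except with conditional probability $e^{-\sqrt\kappa}$.

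Finally, $\log L\le Ky\sqrt\kappa$, whence $e_L\le Kyj\kappa^{-1/4}$. Substitute these bounds in (12). □

Next we center and scale the score. Put $d=G\hat\psi-F\hat\psi$ and $z=H\hat\psi$. Since $d^2\ge H\hat\psi^2\,(2d-H\hat\psi^2)$, on the event of Lemma 5 we have
$$d\ge(\tfrac12-o(1))j,\qquad H\hat\psi^2\le(1+o(1))\,d^2/j .$$
Let $\hat d$ and $\hat z$ be the empirical versions of $d$ and $z$ from the second batch. By Bernstein's inequality, with high probability both errors are at most
$$K\big\{(H\hat\psi^2\sqrt\kappa/m)^{1/2}+\sqrt\kappa/m\big\}\le Kd\kappa^{-1/4}.$$

Define $\varphi=(j/\hat d)(\hat\psi-\hat z)$. With high probability $H\varphi^2\le(1+o(1))j$. If $\hat d<2j/5$ or $\mu\varphi^2>2Cj$, put $\varphi=0$ instead; with high probability this does not occur. Whatever the input data, we then have
$$|\varphi|\le5\delta_n,\qquad F\varphi^2\le2C^2j,\qquad G\varphi^2\le2C^2j. \tag{13}$$
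Let $\hat v$ be the empirical version of $H\varphi^2$ from the third batch, and put $\sigma^2=(j-\hat v)_+$. With high probability the error of $\hat v$ is $o(j)$, and so
$$F\varphi\sim-j/2,\qquad G\varphi\sim j/2,\qquad H\varphi^2+\sigma^2\sim j. \tag{14}$$

We can now define the estimator. Take a grid of integers with spacing $m$ and a uniformly random offset, and keep the points within $m$ of $n\Theta$. Their number is bounded. For each such point $t$, let $\theta\in\Theta$ be nearest to $t/n$, and put
$$n_0=[(\theta-\varepsilon)n],\qquad n_1=[(1-\theta-\varepsilon)n].$$
There are at least $n_0+4m$ observations to the left of the window $(t-2m,t+2m]$, and at least $n_1+4m$ to its right. Treat them as samples from $F$ and $G$, and compute $\varphi_t$ and $\sigma_t$ as above.

Let $\hat k_t$ be the estimator (4) on this window, with
$$\xi_i=\varphi_t(X_i)+\sigma_t\epsilon_i ,$$
where the $\epsilon_i$ are independent fair signs. This has the form of Ritov's estimator. The signs serve to make the limit law the same for all $P$.

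To choose the window, put $w=\lceil m\kappa^{-1/4}\rceil$ and maximize
$$S_t(l)=\sum_{l<i\le l+w}\varphi_t(X_i)-\sum_{l-w<i\le l}\varphi_t(X_i)$$
over grid points $t$ and integers $l\in n\Theta$ with $|l-t|\le m$. Let $\tilde k$ be the maximizing $l$, and let $\hat t$ be the grid point nearest to $\tilde k$. Our estimator is $\hat k=\hat k_{\hat t}$.

PROPOSITION 2. *Suppose Assumptions 1 and 2 and (9) hold. Along every sequence $P\in\mathcal P_n$, $k\in n\Theta$, we have $j(\hat k-k)\to\tau_p$ in law, with all moments. In particular,*
$$\limsup j^pM_n(p)\le r_p .$$

PROOF. Condition on the grid. If $|t-k|\le m$, the two training samples have the right distributions, so (14) holds with high probability. The window is independent of them, and $dF/dH$ and $dG/dH$ are $1+O(\delta_n)$. Thus (3) holds conditionally on the training data.

On the exceptional event $j|\hat k_t-k|\le\kappa$, and $\kappa^qe^{-c\sqrt\kappa}\to0$ for every $q$. By Lemma 1, the assertion holds for each $\hat k_t$ with $|t-k|\le m$.

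For every $t$, whether or not it is near $k$, the function $\varphi_t$ is independent of its window and satisfies (13). Apply the maximal form of Bernstein's inequality, noting that $(wj)^2/(mj)\ge c\sqrt\kappa$. With high probability, all conditionally centered partial sums of $\varphi_t(X_i)$ over the window are at most $wj/10$ in absolute value. Every $S_t(l)$ is then within $0.4wj$ of its conditional mean.

That mean is zero if $|l-k|\ge w$. It is $(1+o(1))wj$ if $l=k$ and $t$ is the grid point $t^*$ nearest to $k$. Hence, with high probability, $|\tilde k-k|<w$ and $|\hat t-k|\le m$. At most three grid points are that close to $k$, so all moments of $j(\hat k-k)$ are bounded.

Because the offset is uniform, $\Pr(\hat t\ne t^*)\le Kw/m+o(1)\to0$. Therefore $j(\hat k-k)$ has the same limit law as $j(\hat k_{t^*}-k)$. □

PROOF OF THEOREM 1. Apply Proposition 1 with $\varepsilon=(nJ_n)^{-1/4}$ and $j=J_n^\varepsilon\sim J_n$. For any $a<1$, apply Proposition 2 with $j=aJ_n$ and a sufficiently small fixed $\varepsilon$. Letting $a\uparrow1$ gives the first assertion.

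It now follows from (8) that $x=j'/j$ satisfies $E\{x^{-p}-1+p(x-1)\}\to0$. Hence $j'/J_n\to1$ in probability. Repeat Steps 2 and 3 of Section 3 with the bounded loss $\rho$, without restricting the range of $\hat k$. The functional $Q\mapsto\inf_t\int\rho(t-u)\,dQ(u)$ is bounded and weakly continuous. By Lemma 1, the Bayes risk in the artificial problem tends to $r(\rho)$. This is the required lower bound.

For the upper bound, fix $b>0$. Given a probability measure $Q$ with mean $\bar Q$, draw a point from the density proportional to
$$\exp\Big\{-|t-\bar Q|-b\int\rho(t-u)\,dQ(u)\Big\}.$$
This rule is shift equivariant and continuous in the Wasserstein metric. Use it in (4), on the scale $jl$, in place of the minimizer. By Lemma 1 the scaled error converges in law to $T_b$, the result of applying the rule to $\Pi$. The choice of window is handled as before.

The same limit arises when the $\xi_i$ are true log-likelihood ratios and $k$ is uniform. In that case $\pi$ is the posterior, and so
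$$E\rho(T_b)=E\int\rho(T_b-u)\,d\Pi(u).$$
By bounded convergence, the right side tends to $r(\rho)$ as $b\to\infty$. With $j=aJ_n$, the limiting risk of our estimator is $E\rho(T_b/a)$. Let $a\uparrow1$ and then $b\to\infty$. □

**5. Computation of the information.** Suppose that $L_2(\mu)$ is separable. Let $\mathcal B_n$ be any set of functions with $\mu b=0$ and $\|b\|_\infty\le\omega_n$, where $\omega_n\to0$. Consider the model
$$\|f-1\|_\infty\le\omega_n,\qquad g=f+b,\qquad b\in\mathcal B_n, \tag{15}$$
in which the density $f$ is otherwise unrestricted. Assumptions 1 and 2 hold.

Say that $b$ is observed *with precision* $x$ if we see $b$ plus $x^{-1/2}$ times Gaussian white noise on $L_2(\mu)$. For estimators based on such an observation, put
$$\mathcal J_n(x)=\sup_{\hat b}\inf_{b\in\mathcal B_n}\big\{\|b\|^2-E\|\hat b-b\|^2\big\}.$$
The following comparison concerns quadratic risk only. Unlike the equivalence of experiments in Nussbaum (1996), it requires no smoothness.

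PROPOSITION 3. *Consider the model (15), and fix $0<a<1$. Uniformly over $an\le n_0,n_1\le2n$, with $x=n_0n_1/(n_0+n_1)$,*
$$(1-o(1))\,\mathcal J_n((1-a)x)-o(1/n)\le J_n(n_0,n_1)\le(1+o(1))\,\mathcal J_n((1+a)x).$$

PROOF. Fix a finite prior, denote posterior means by bars, and put $V=E\|\bar b\|^2$. Then
$$B_\Lambda=E\int\frac{2\bar b^2}{\bar f+\bar g}\,d\mu=(1+O(\omega_n))V .$$
The argument of Lemma 2 shows that $\mathcal J_n(x)$ is the infimum of $V$ over finite priors when $b$ is observed with precision $x$.

Suppose that, in addition to any other data, we have a Poisson$(t)$ number of observations from $F$ and an observation of $f$ with precision $s$. Then
$$\frac{\partial V}{\partial t}=E\int\frac{\|\operatorname{Cov}(b,f(y))\|^2}{\bar f(y)}\,d\mu(y),\qquad \frac{\partial V}{\partial s}=E\int\|\operatorname{Cov}(b,f(y))\|^2\,d\mu(y),$$
where the covariances are posterior ones. The first formula is (10), applied to the coordinates of $b$. The second follows from Itô's formula for the finitely many posterior weights. Both derivatives are continuous.

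Since $|\bar f-1|\le\omega_n$, integration along line segments gives
$$V((1-\omega_n)s,0)\le V(0,s)\le V((1+\omega_n)s,0).$$
The same argument applies to $G$, with $2\omega_n$ in place of $\omega_n$.

Poisson sample sizes with means $(1\pm a/2)n_i$ fall on the wrong side of $n_i$ with probability $O(e^{-cn})$. Also, $V$ is nonnegative, bounded and monotone in the sample sizes. Thus, up to the errors in the statement, $V$ for the original samples lies between its values for observations of $f$ and $g$ with precisions $(1-a)n_i$ and $(1+a)n_i$.

The difference of these two Gaussian observations is an observation of $b$ with precision $(1\mp a)x$. This gives the lower bound. For the upper bound, extend any prior on $b$ by putting $f=1-n_1b/(n_0+n_1)$. The difference is then sufficient. □

Write $n_*=n\min_{\theta\in\Theta}\theta(1-\theta)$. By Proposition 3, it is enough to evaluate $\mathcal J_n(x)$ for $x/n_*$ near one.

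*Sobolev models.* Let $\mu$ be uniform on $[0,1]$, and fix $\beta\ge1$ and $L>0$. Let $\mathcal B_n$ consist of the functions $b(y)=\sqrt2\sum_{i\ge1}b_i\cos\pi iy$ with
$$\sum i^{2\beta}b_i^2\le L^2,\qquad\eta_n\le\|b\|\le2\eta_n .$$
If $\eta_n\to0$, Cauchy–Schwarz shows that $\sum|b_i|\to0$ uniformly. Let $\omega_n\to0$ be any bound on the supremum norms. For $0<v<1$ put
$$q(y)=(1-v+vy^{2\beta})^{-1/2}-1\quad(0\le y\le1),\qquad q(y)=0\quad(y>1),$$
$$A_0=\int q,\qquad A_1=\int y^{2\beta}q,\qquad A_2=\int\frac{q^2}{1+q}.$$
Choose $v=v_n$ so that
$$A_0A_1^{-1/(2\beta+1)}=n_*\eta_n^2\,(n_*L^2)^{-1/(2\beta+1)} . \tag{16}$$
This is possible because the left side is continuous in $v$, with limits $0$ and $\infty$ at the endpoints.

THEOREM 2. *In this case of the model (15), suppose that $\eta_n\to0$ and $\eta_nn^{2\beta/(4\beta+1)}\to\infty$. Then Assumptions 1–3 hold, and*
$$M_n(p)\sim r_pJ_n^{-p},\qquad J_n\sim\eta_n^2\,A_2/A_0 .$$
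*We have $J_n\sim\eta_n^2$ if and only if $\eta_nn^{\beta/(2\beta+1)}\to\infty$. If instead $\eta_nn^{\beta/(2\beta+1)}\to0$, then*
$$J_n\sim\frac{2(2\beta+1)}{(4\beta+1)^{1+1/(2\beta)}}\;L^{-1/\beta}\,n_*\,\eta_n^{4+1/\beta}. \tag{17}$$

As $v$ goes from $0$ to $1$, the profile $q$ passes from Ermakov's (1990) least favorable signal for detection to Pinsker's (1980) least favorable prior for estimation.

PROOF. Write $\eta=\eta_n$, $d=n_*\eta^2/A_0$ and $J^*=\eta^2A_2/A_0=dA_2/n_*$. By (16), $d^{2\beta+1}A_1=n_*L^2$. As $v\to0$,
$$A_0\sim\frac{v\beta}{2\beta+1},\qquad A_1\sim\frac{A_0}{4\beta+1},\qquad A_2\sim\frac{2v\beta A_0}{4\beta+1}.$$
These relations give (17) for $J^*$. If $v$ stays away from zero, $J^*$ is of order $\eta^2$. In both cases $nJ^*\to\infty$. Also, $A_2/A_0\to1$ exactly when $v\to1$, that is, when the right side of (16) tends to infinity.

For the lower bound on $\mathcal J_n$, put $h=q/(1+q)$ and multiply the $i$th observed coefficient by $h(i/d)$. The function $h$ is nonincreasing, and $2h-h^2=v(1-y^{2\beta})_+$. Hence, for $x\le n_*$,
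$$\mathcal J_n(x)\ge v(\eta^2-L^2d^{-2\beta})-\frac dx\int h^2=\frac d{n_*}\int(2h-h^2)q-\frac dx\int h^2\ge\Big(2-\frac{n_*}x\Big)J^* .$$
The last step uses $(2h-h^2)q-h^2=q^2/(1+q)\ge h^2$.

We next show that $\mathcal J_n(x)\le(1+o(1))(x/n_*)J^*$ for $x\ge n_*$. We may argue along subsequences. If $v\to1$, the bound $\mathcal J_n\le\eta^2$ suffices.

Suppose that $v$ stays away from one. Fix $0<a<1$, and let the $b_i$ be independent centered normal variables with variances
$$s_i=(1+a)^2\,q((1+a)i/d)/n_* .$$
Here $dv^2$ is of order $nJ^*$, so $d\to\infty$ and eventually $v\ge d^{-1/2}$. Moreover,
$$\sum s_i\sim(1+a)\eta^2,\qquad\sum i^{2\beta}s_i\sim(1+a)^{1-2\beta}L^2 ,$$
and each term is a fraction $O(1/d)$ of its sum. Bernstein's inequality gives $\Pr(b\notin\mathcal B_n)\le Ke^{-cd}$.

We may restrict attention to estimators with $\|\hat b\|\le2\eta$. The event $b\notin\mathcal B_n$ then affects the average gain by at most $K\eta^2e^{-cd/2}$. This is $o(J^*)$, because $J^*$ is of order $v\eta^2$. The largest average gain under the normal prior is
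$$\sum\frac{xs_i^2}{1+xs_i}\le(1+a)^3\frac x{n_*}J^* .$$
Let $a\downarrow0$. The two bounds and Proposition 3 give $J_n^{\pm\varepsilon}=(1+O(\varepsilon)+o(1))J^*$. Theorem 1 now applies. □

*Sparse models.* The next model is not convex. Take $d$ uniformly bounded orthonormal functions with mean zero. Let $\mathcal B_n$ consist of their linear combinations with norm $\eta_n$ and at most $s$ nonzero coefficients. Assume that
$$s\to\infty,\qquad d/s\to\infty,\qquad s\eta_n^2\to0,\qquad\frac{n_*\eta_n^2}{2s\log(d/s)}\to t\in(1,\infty).$$
The supremum norms are $O(\sqrt s\,\eta_n)$, so (15) applies. We claim that
$$M_n(p)\sim r_p\Big\{\eta_n^2-\frac{2s\log(d/s)}{n_*}\Big\}^{-p}. \tag{18}$$
By Proposition 3 and Theorem 1, it suffices to show that the Gaussian minimax risk over $\mathcal B_n$ is $(2+o(1))s\log(d/s)/x$ for $x/n_*$ near one. The calculation is standard.

At unit noise, soft thresholding at $z$ has risk at most $1+z^2$ everywhere and at most $e^{-z^2/2}$ at zero [cf. Donoho and Johnstone (1994)]. Taking $z^2=2\log(d/s)$ gives the upper bound.

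For the lower bound, form $s-1$ blocks of $N=[(d-1)/(s-1)]$ coordinates. In each block place one spike at a uniform position, of height $z/\sqrt x$, where now $z^2=2(1-a)\log N$. Fix one further coordinate to make the norm $\eta_n$. With $Z_i$ independent standard normal variables, the posterior probability of the true position in a block is at most
$$\exp\{z(z+Z_1-\max_{2\le i\le N}Z_i)\},$$
which tends to zero in probability. Each block therefore has Bayes risk $(1-o(1))z^2/x$. Letting $a\downarrow0$ proves (18).

*The role of Assumption 2.* Start from a Sobolev model in the range of (17), and keep only the finite support of the prior used in Proposition 1. The minimax risk over this submodel is of larger order than $\eta_n^{-2p}$. For each remaining $P$, add a new point $x_P$ to the sample space, and mix both $F$ and $G$ with mass $1/n$ at $x_P$. Assumption 1 still holds.

A training sample contains $x_P$, and so identifies $P$, with probability bounded away from zero. Hence the new model has $J_n^{-\varepsilon}\ge c\eta_n^2$. However, with probability $(1-1/n)^n$ no new point is observed, and the data then follow the old model. The minimax risk therefore remains of larger order than $\eta_n^{-2p}$, and the conclusion of Proposition 2 fails.
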